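# Orthogonal Symmetry of the ILR Depth after Time Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isometric Log-Ratio (ILR) depth is built on the density, and the orthogonal symmetry, of the transformed inter-event times of a homogeneous Poisson process. It is carried to other point processes by time rescaling. We ask which processes keep the symmetry after rescaling. For a process with positive intensity driven by its own history, we prove that the symmetry holds for all large cardinalities if and only if the integrated intensity over the window is non-random. In that case the full ILR density holds for every cardinality. No smoothness or moment condition is needed. The proof rests on a reconstruction theorem: the law of a stopped Poisson process, normalized to unit length, determines the stopping rule. The depth value alone is less rigid. Among processes whose integrated intensity is a function of the count, exactly two families give it the Poisson distribution, and one of them is a branching family. We also compute the error of depth-based outlier thresholds for Hawkes and renewal processes.

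## 1 Introduction

This paper concerns the distribution behind the ILR depth of a history-dependent point process. A depth ranks observations from the center outward. For event times in a finite window, Qi, Chen and Wu (2021) proposed to rank the cardinality first, and then the inter-event times (IETs) given the cardinality. Zhou, Ma and Wu (2022) based the second step on the ILR transformation. For a homogeneous Poisson process with $k$ events, they found the density of the transformed IETs and showed that it is invariant under $(k+1)!$ orthogonal maps. The density gives their depth, and the symmetry gives its center.

For other processes they first apply time rescaling (Meyer, 1971; Brown et al., 2002), which turns the events into a unit-rate Poisson process. Zhou and Wu (2023) use the same step to transfer outlier thresholds from Poisson to Hawkes data. However, the rescaled process is observed only up to the integrated intensity $\Lambda(T)$, which is a stopping time. The depth then divides by this time and conditions on the count. It is natural to ask: *for which point processes does the orthogonal symmetry survive?*

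Earlier work comes near this question from three directions. First, the end of the window is known to cause trouble. Wiener (2003) corrected the rescaled intervals of short trials, and Rubin-Delanchy and Heard (2014) noted that the stopping time complicates inference. Shchur et al. (2021) calibrate their spacing statistic by simulation. Second, Watanabe (1964) characterized Poisson processes by a compensator that is deterministic at all times, and Feigin (1979) characterized the processes that have the order statistic property on all windows. Third, Daw (2022) showed that the rescaled events of a Hawkes cluster are uniform on a polytope given their number. To our knowledge, no converse to time rescaling has been given that uses one window and only the normalized IETs.

We obtain the following results. 1) The law of the count and the normalized IETs determines the stopping rule, although the scale has been divided out. 2) The symmetry alone forces $\Lambda(T)$ to be independent of the rescaled process, and hence constant when the intensity depends only on past events. 3) The depth can nevertheless have exactly its Poisson distribution when $\Lambda(T)$ is random. We find all such cases in which $\Lambda(T)$ is a function of the count. 4) The false alarm rate of the depth has an explicit limit at small levels, and its error given the count can persist on long windows.

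Section 2 contains the first three results and Section 3 the fourth. Section 4 applies them to standard models, and Section 5 lists open problems. The longer proofs are in the appendices.

## 2 Methods

### 2.1 ILR depth on a finite window

Let $N$ be a simple point process on $[0,T]$ with finitely many events $s_1<\dots<s_K$, and put $s_0=0$. We assume that $N$ has an intensity $\lambda(t)>0$ relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions, and that $\Lambda(t)=\int_0^t\lambda$ is finite. Write
$$t_i=\Lambda(s_i),\qquad X_i=t_i-t_{i-1},\qquad \tau=\Lambda(T),\qquad Y=\frac{(X_1,\dots,X_K,\ \tau-t_K)}{\tau}.$$
On $\{K=k\}$, the ILR depth (Zhou, Ma and Wu, 2022, Definition 4) is
$$D=\frac{1}{1-\log\big((k+1)^{k+1}\prod_{i=1}^{k+1}Y_i\big)}.$$

Let $\Psi$ be a $k\times(k+1)$ matrix whose rows form an orthonormal basis of the vectors with zero sum, and let $\mathrm{ilr}(y)=\Psi\log y$. Throughout, $V$ is uniform on the unit simplex with $k+1$ parts. Theorem 2.1 of the same paper gives the density of $\mathrm{ilr}(V)$:
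$$f_k(u)\propto\Big(\sum_{p=1}^{k+1}e^{u^T\Psi_{:,p}}\Big)^{-(k+1)}.\tag{2.1}$$
It is invariant under $A_\pi=\Psi\Psi_\pi^T$, where $\Psi_\pi$ is $\Psi$ with its columns permuted by $\pi$. Note that $A_\pi\,\mathrm{ilr}(y)=\mathrm{ilr}(y_{\pi(1)},\dots,y_{\pi(k+1)})$.

**Definition 1.** The process is *symmetric at $k$* if the law of $\mathrm{ilr}(Y)$ given $K=k$ is invariant under every $A_\pi$. Equivalently, $Y$ is exchangeable given $K=k$. It is *calibrated at $k$* if, given $K=k$, the depth has the law obtained by replacing $Y$ with $V$. Conditions given a null event are taken to hold.

The filtration may contain hidden variables, as in a Cox process. The usual case is the following.

**Definition 2.** The process is *internal* if $\lambda(t)=\ell_j(t;s_1,\dots,s_j)$ between the $j$-th event and the next, where the $\ell_j$ are deterministic, positive, and integrable over $(s_j,T)$.

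For an internal process, the density of the events on $\{K=k\}$ is (Daley and Vere-Jones, 2003, Proposition 7.2.III)
$$e^{-\Lambda(T)}\prod_{i=1}^k\ell_{i-1}(s_i;s_1,\dots,s_{i-1}).\tag{2.2}$$

### 2.2 Reconstruction of the stopping rule

Continue $N$ after $T$ by an independent unit-rate Poisson process. The time-rescaling theorem (Brémaud, 1981, Chapter II, T16) states that $\Pi=N\circ\Lambda^{-1}$ is a unit-rate Poisson process relative to $\mathcal G_u=\mathcal F_{\Lambda^{-1}(u)}$. Thus $\mathbf X=(X_1,X_2,\dots)$ is an i.i.d. standard exponential sequence. The variable $\tau$ is a $\mathcal G$-stopping time. Since $\lambda>0$, it almost surely differs from every $t_i$.

We first encode $\tau$ by deterministic functions. The two lemmas below are proved in Appendix A.

**Lemma 2.1.** *There are Borel functions $a_k:(0,\infty)^{k-1}\times[0,\infty)\to[0,1]$, $k\ge1$, non-increasing and right-continuous in the last variable, such that almost surely*
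$$P(\tau>t_k+z\mid\mathbf X)=a_{k+1}(X_1,\dots,X_k,z)\quad\text{for all }k\ge0,\ 0\le z<X_{k+1}.\tag{2.3}$$
*For $k\ge1$ we have $P(K\ge k\mid\mathbf X)=a_k(X_1,\dots,X_k)$ almost surely, and $a_{k+1}(x,0)=a_k(x)$ for almost every $x$.*

For $v\in(0,\infty)^k$ put $|v|=\sum_i v_i$, and define the moments along rays
$$M_{k,n}(v)=\int_0^\infty r^ne^{-r|v|}a_k(rv)\,dr,\qquad n\ge0.$$
The function $M_{k,n}$ is homogeneous of degree $-n-1$.

**Lemma 2.2.**

(a) *On $\{K\ge k\}$, the vector $(X_1,\dots,X_k)/t_k$ has sub-probability density $M_{k,k-1}$ on the simplex.*

(b) *For almost every $v$, $M_{k,n}(v)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\int_0^\varepsilon M_{k+1,n}(v,z)\,dz$.*

(c) *Let $b$ be bounded and Borel. If $\int_0^\infty r^ne^{-r|v|}b(rv)\,dr=0$ for all large $n$ and almost every $v$, then $b=0$ almost everywhere.*

Part (a) shows only one moment of each $a_k$. Part (b) supplies the others: the missing moments of $a_k$ are boundary values of the densities for larger counts.

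**Theorem 2.1.** *Fix any $m\ge1$. The measures*
$$P\big(K=k,\ (X_1,\dots,X_k)/t_k\in\cdot\,\big),\qquad k\ge m,$$
*determine the joint law of $(\mathbf X,\tau)$. In particular, the law of $(K,Y)$ determines the law of $(K,Y,\Lambda(T))$.*

*Proof.* Let $n+1\ge m$. For each $k\ge n+1$, keep the first $n+1$ coordinates and renormalize them. Summing the image measures over $k$ gives the law in Lemma 2.2(a) with $n+1$ coordinates. By homogeneity, $M_{n+1,n}$ is therefore known almost everywhere. Repeated use of (b) gives $M_{j,n}$ for all $j\le n+1$. For fixed $j$ we now know $M_{j,n}$ for all large $n$, so (c) determines $a_j$ almost everywhere. Right-continuity and (2.3) then give the conditional law of $\tau$ given $\mathbf X$. ∎

**Remark 2.1.** Positivity of $\lambda$ cannot be dropped. Suppose that the intensity equals a hidden random constant $Z$ until the first event and vanishes afterwards. Then the law of $(K,Y)$ reveals only the number $Ee^{-ZT}$.

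### 2.3 Orthogonal symmetry for general point process

#### 2.3.1 Main result

**Theorem 2.2.** *The following statements are equivalent.*

1. *The process is symmetric at every sufficiently large $k$.*
2. *For every sufficiently large $k$, the vector $(X_1,\dots,X_k)/t_k$ is uniform on the simplex given $K=k$.*
3. *For every $k\ge1$, $\mathrm{ilr}(Y)$ has density (2.1) given $K=k$.*
4. *$\Lambda(T)$ is independent of $\mathbf X$.*

*For an internal process they are also equivalent to:*

5. *$\Lambda(T)$ is almost surely constant.*

The proof is in Appendix B. By Theorem 2.1 and its proof, symmetry passes from the densities to the functions $a_k$. The density for a given count also involves a derivative in the last interval, because the process can stop only during that interval. A symmetric function whose last partial derivative is symmetric depends only on the sum of its arguments. Hence stopping depends only on the elapsed rescaled time.

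Statement 2 shows that discarding the censored last interval does not restore uniformity. The proofs of Theorems 2.1 and 2.2, apart from statement 5, apply to any finite positive stopping time of a Poisson process that avoids the arrival times.

#### 2.3.2 Illustrations

Three examples show the limits of Theorem 2.2.

**Example 1 (finitely many cardinalities do not suffice).** Let the intensity be 1 until event $m+1$ and 2 afterwards. Density (2.1) holds for all $k\le m$, but $\Lambda(T)$ is random.

**Example 2 (both end intervals are needed).** Take $m=0$ in Example 1. Then $Y_2,\dots,Y_{k+1}$ are exchangeable for every $k$. For a renewal process, (2.2) shows that $Y_1,\dots,Y_k$ are exchangeable for every $k$. So symmetry in all intervals but the first, or in all but the last, does not make $\Lambda(T)$ constant.

**Example 3 (the process need not be Poisson).** Let the intensity be 1 until $s_1$, and $1+\frac12\sin\big(2\pi(t-s_1)/(T-s_1)\big)$ afterwards. Then $\Lambda(T)=T$, so (2.1) holds for every $k$. Section 4 shows that this cannot happen in the standard models.

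### 2.4 Calibration without symmetry

The depth is a single symmetric function of $Y$, so calibration asks much less than statement 3. It has additional solutions.

**Theorem 2.3.** *Consider an internal process for which $\Lambda(T)$ takes the same value $\theta_k$ on every configuration with $k$ events. It is calibrated at every $k\ge1$ if and only if*
$$\theta_k=\theta_0\ \text{ for all }k,\qquad\text{or}\qquad\theta_k=(k+1)\theta_0\ \text{ for all }k.$$
*In both cases, every permutation-invariant function of $Y$ has its Poisson distribution given $K$.*

The proof is in Appendix C. The second case occurs for every $\theta_0\in(0,1]$. Take
$$\lambda(t)=\sum_{i\ge0:\ s_i<t}\frac{\theta_0}{T-s_i}.$$
Here the origin and each event have a Poisson$(\theta_0)$ number of children, placed uniformly in the remaining time. The population is finite, and $\Lambda(T)=(K+1)\theta_0$.

In this case the law of $Y$ is the one that Daw (2022, Lemma 2) found for Hawkes clusters. The sufficiency in Theorem 2.3 combines it with the cycle lemma of Spitzer (1956). The depth is exactly calibrated, yet its deepest point lies on the boundary of the support of $Y$.

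## 3 Asymptotic Theory

We now measure the error in the depth itself. Let $d_k(\alpha)$ be the lower $\alpha$-quantile of the depth under a Poisson process with $k$ events. The rule of Zhou and Wu (2023) flags a realization when $D<d_K(\alpha)$. We always use the true intensity, so none of the errors below comes from estimation.

### 3.1 Small levels

Call an internal process *regular* if each $\ell_j$ is continuous and positive on the closed set $\{0\le s_1\le\dots\le s_j\le t\le T\}$. Define
$$\tau_j=\int_0^T\ell_j(t;0,\dots,0)\,dt,\qquad\lambda_{j,l}=\ell_{j+l}(T;\underbrace{0,\dots,0}_{j},\underbrace{T,\dots,T}_{l}),\qquad p_k=P(K=k).$$

**Theorem 3.1.** *For a regular process and $k\ge1$,*
$$R_k:=\lim_{\alpha\downarrow0}\frac{P(D<d_k(\alpha)\mid K=k)}{\alpha}=\frac{1}{(k+1)!\,p_k}\sum_{j=0}^k\tau_j^k\,e^{-\tau_j}\,\frac{\lambda_{j,0}}{\lambda_{j,k-j}}.\tag{3.1}$$

The $k+1$ terms correspond to the vertices of the simplex, where all events lie at the two ends of the window. The proof is in Appendix D.

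### 3.2 Long windows

Consider a renewal process whose intervals have a positive density on $(0,\infty)$, mean $\mu_Z$, finite variance $\sigma_Z^2$ and cumulative hazard $G$. Let $U$ be the nominal $p$-value of the depth, so that $U<\alpha$ means $D<d_K(\alpha)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *As $T\to\infty$,*
$$\Big(U,\ \frac{K-T/\mu_Z}{\sqrt{T\sigma_Z^2/\mu_Z^3}}\Big)\Rightarrow(\Phi(\zeta_1),\zeta_2),$$
*where $(\zeta_1,\zeta_2)$ is bivariate normal with standard marginals and correlation*
$$\rho=-\mathrm{corr}\big(\log X_1-X_1,\ G^{-1}(X_1)\big).$$
*If the hazard is monotone and not constant, then $\rho<0$ when it is non-decreasing and $\rho>0$ when it is non-increasing.*

The overall false alarm rate is thus correct in the limit, but the rate given the count is not when $\rho\ne0$. The proof, in Appendix E, uses the classical expansion of the log-spacings statistic (see Darling, 1953).

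## 4 Application to Standard Models

The two corollaries of this section are proved in Appendix F.

**Corollary 4.1.** *Let an internal process be symmetric at all large $k$. It is a Poisson process if any one of the following holds.*

(a) *Its restriction to every shorter window $[0,t]$ is also symmetric at all large $k$.*

(b) *It has finite memory: $\ell_j=\ell(t;s_{j-d+1},\dots,s_j)$, where $s_i=0$ for $i\le0$ and $\ell$ is continuous and positive on its closed domain.*

(c) *It is a nonlinear Hawkes process: $\lambda(t)=\phi\big(\mu(t)+\sum_{i\ge1:\,s_i<t}h(t-s_i)\big)$, where $\mu\in C^1$, $h$ is continuous of arbitrary sign, and $\phi\in C^2$ satisfies $\phi,\phi'>0$.*

Case (b) includes the inhomogeneous Markov interval model of Kass and Ventura (2001) with continuous positive factors. This is the non-Poisson model used by Zhou, Ma and Wu (2022). Within it, the orthogonal symmetry holds only for Poisson processes.

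**Corollary 4.2.**

(a) *Let $\lambda(t)=\mu(t)+\sum_{i\ge1:\,s_i<t}h(t-s_i)$, where $\mu>0$ and $h\ge0$ are continuous on $[0,T]$ and $h\not\equiv0$. Then $\liminf_kR_k^{1/k}>1$.*

(b) *For a renewal process with continuous positive hazard $\nu$ on $[0,T]$,*
$$\lim_{k\to\infty}R_k^{1/k}=\frac{1}{T\nu(0)}\int_0^T\nu(t)\,dt.$$

So for every Hawkes process in (a), the small-level false alarm rate exceeds the nominal one by a factor exponential in the count. Note that $\alpha\downarrow0$ is taken before $k\to\infty$.

Theorem 3.2 gives an effect at ordinary levels. For Weibull intervals of shape 2,
$$\rho=-\frac{(\sqrt\pi/2)(3/2-2\log2)}{\sqrt{(1-\pi/4)(\pi^2/6-1)}}\approx-0.271.$$
Given $\zeta_2=x$, the limiting false alarm rate is $\Phi\big((\Phi^{-1}(\alpha)-\rho x)/\sqrt{1-\rho^2}\big)$. At a nominal level of 1%, it is about 3.2% for counts two standard deviations above the mean, and 0.14% for counts two below.

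## 5 Summary and Future Work

For an internal process, the orthogonal symmetry of the ILR density survives time rescaling exactly when the integrated intensity is constant. The reason is that the normalized IETs determine the stopping rule. The depth remains a well-defined ranking for other processes, but its Poisson thresholds need separate justification. They are exact for the branching family of Theorem 2.3, and they fail for the Hawkes processes of Corollary 4.2.

Two problems remain open. We have classified calibrated processes only when $\Lambda(T)$ is a function of the count, and we do not know whether other internal examples exist. Also, Theorem 2.1 uses boundary values of densities and gives no rate. It would be useful to know how well the law of $\Lambda(T)$ can be estimated from samples of $Y$.

## Appendix A. Proof of Lemmas 2.1 and 2.2

**Lemma 2.1.** Let $Q$ be a regular conditional law of $\tau$ given $\mathbf X$. Fix $k\ge0$ and a rational $z\ge0$. The time $t_k+z$ is a stopping time, and $\{\tau>t_k+z\}\in\mathcal G_{t_k+z}$. The later increments of $\Pi$ are independent of this $\sigma$-field. Hence $Q((t_k+z,\infty))$ depends only on the path of $\Pi$ up to $t_k+z$. On $\{X_{k+1}>z\}$ it is therefore a Borel function $\tilde a(X_1,\dots,X_k,z)$ with values in $[0,1]$.

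The variable $X_{k+1}$ is unbounded and independent of $X_1,\dots,X_k$. So for almost every $x$, $\tilde a(x,\cdot)$ is non-increasing on the rationals. Put $a_{k+1}(x,z)=\sup\{\tilde a(x,z'):z'>z,\ z'\text{ rational}\}$. Right-continuity of the tails of $Q$ gives (2.3).

Let $z\uparrow X_{k+1}$ in (2.3). Almost surely $X_{k+1}$ is a continuity point of $a_{k+1}(X_1,\dots,X_k,\cdot)$, so
$$P(K\ge k+1\mid\mathbf X)=Q([t_{k+1},\infty))=a_{k+1}(X_1,\dots,X_{k+1}).$$
Since $Q(\{t_{k+1}\})=0$ almost surely, this also equals $Q((t_{k+1},\infty))=a_{k+2}(X_1,\dots,X_{k+1},0)$. ∎

**Lemma 2.2.** (a) On $\{K\ge k\}$, the vector $(X_1,\dots,X_k)$ has density $e^{-|x|}a_k(x)$. Substitute $x=rv$ with $|v|=1$. The Jacobian is $r^{k-1}$.

(b) By right-continuity and dominated convergence, as $z\downarrow0$,
$$M_{k+1,n}(v,z)\to\int_0^\infty r^ne^{-r|v|}a_{k+1}(rv,0)\,dr.$$
The set where $a_{k+1}(x,0)\ne a_k(x)$ is null, so it meets almost every ray in a null set.

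(c) Suppose that the moments vanish for $n\ge n_0$. For almost every $v$, the function $\omega\mapsto\int_0^\infty e^{\omega r}r^{n_0}e^{-r|v|}b(rv)\,dr$ is analytic on $\operatorname{Re}\omega<|v|$, and all its derivatives vanish at 0. It is therefore zero on the imaginary axis. Uniqueness of the Fourier transform gives $b(rv)=0$ for almost every $r$. ∎

## Appendix B. Proof of Theorem 2.2

Statement 4 implies 3, by conditioning on $\tau$ and using the conditional uniformity of a Poisson process. Statement 3 implies 1. It also implies 2, because renormalizing some coordinates of a uniform vector on a simplex gives a uniform vector.

We show that each of 1 and 2 implies that there are constants $c_n$ with
$$M_{j,n}(v)=c_n|v|^{-n-1}\quad\text{a.e., for all large }n\text{ and all }j\le n+1.\tag{B.1}$$
We then derive 4 from (B.1).

**Step 1: statement 2 implies (B.1).** For large $n$, the vector $(X_1,\dots,X_{n+1})/t_{n+1}$ is uniform given $K=k$, for each $k\ge n+1$. By Lemma 2.2(a), $M_{n+1,n}$ is almost everywhere constant on the simplex. Homogeneity and Lemma 2.2(b) give (B.1).

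**Step 2: statement 1 makes every $a_j$ symmetric.** Suppose that the process is symmetric at all $k\ge m$, where $m\ge1$. For $n+1\ge m$, the vector $(X_1,\dots,X_{n+1})/t_{n+1}$ is exchangeable given $K=k$, for each $k\ge n+1$. So $M_{n+1,n}$ is symmetric almost everywhere. The limit in Lemma 2.2(b) preserves symmetry in the remaining variables. Hence $M_{j,n}$ is symmetric for $j\le n+1$. Lemma 2.2(c), applied to $a_j-a_j\circ\pi$, shows that each $a_j$ is symmetric almost everywhere.

**Step 3: statement 1 implies (B.1).** Fix $k\ge m$ and put $B=M_{k+1,k-1}$. By Step 2, $B$ is symmetric almost everywhere. On $\{K\ge k\}$ define
$$W=\big(X_1,\dots,X_k,\ \min\{\tau-t_k,X_{k+1}\}\big).$$
On $\{K=k\}$ we have $W/|W|=Y$. On $\{K\ge k+1\}$ we have $W/|W|=(X_1,\dots,X_{k+1})/t_{k+1}$. So the law of $W/|W|$ on $\{K\ge k\}$ is exchangeable.

For $\chi\in C_c^\infty((0,\infty)^{k+1})$ put $\hat\chi(w)=\int_0^\infty\chi(w/r)\,dr/r$. This function is homogeneous of degree 0, and $\hat\chi(x,0)=0$. By (2.3),
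$$P(K\ge k,\ W_{k+1}>z\mid X_1,\dots,X_k)=e^{-z}a_{k+1}(X_1,\dots,X_k,z).$$
Write $\hat\chi(W)=\int_0^{W_{k+1}}\partial_{k+1}\hat\chi(X_1,\dots,X_k,z)\,dz$ and take expectations:
$$\begin{aligned}E[\hat\chi(W);K\ge k]&=\int e^{-|w|}a_{k+1}(w)\int_0^\infty(\partial_{k+1}\chi)(w/r)\,\frac{dr}{r^2}\,dw\\&=\int B(u)\,\partial_{k+1}\chi(u)\,du.\end{aligned}\tag{B.2}$$
The second line uses $w=ru$. Fubini's theorem applies because the inner integral, taken in absolute value, is at most $C/|w|$, and $k+1\ge2$.

Let $\pi$ exchange coordinates $i$ and $k+1$, and replace $\chi$ by $\chi\circ\pi$. The left side of (B.2) is unchanged, by exchangeability. The right side becomes $\int B\,\partial_i\chi$, by the symmetry of $B$. Hence
$$(\partial_i-\partial_{k+1})B=0,\qquad i=1,\dots,k,$$
in the sense of distributions on the open orthant. These directions span the hyperplane of vectors with zero sum, and the sections of the orthant parallel to it are convex. So $B$ is almost everywhere a function of $|u|$. Homogeneity gives $B(u)=c_{k-1}|u|^{-k}$. Lemma 2.2(b) now gives (B.1) with $n=k-1$.

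**Step 4: (B.1) implies statement 4.** The function $x\mapsto a_1(|x|)$ on $(0,\infty)^j$ has ray moments $M_{1,n}(|v|)=c_n|v|^{-n-1}$. By (B.1) and Lemma 2.2(c), $a_j(x)=a_1(|x|)$ almost everywhere. By right-continuity and (2.3), almost surely $P(\tau>t\mid\mathbf X)=a_1(t)$ for all $t\ge0$. This is independence.

**Step 5: internal processes.** Statement 5 clearly implies 4. Under statement 4,
$$P(K=0,\ \tau\in dt)=e^{-t}P(\tau\in dt).$$
On $\{K=0\}$, $\tau$ equals the constant $\int_0^T\ell_0$. So the law of $\tau$ is a point mass. ∎

## Appendix C. Proof of Theorem 2.3

Given the earlier events, $t_i$ ranges over $(t_{i-1},\theta_{i-1})$ as $s_i$ ranges over $(s_{i-1},T)$. Since $t_k<\theta_k$ always holds, the sequence $\theta_k$ is non-decreasing. Change variables successively from $s_i$ to $t_i$ in (2.2). On $\{K=k\}$, the vector $(t_1,\dots,t_k)$ has constant density $e^{-\theta_k}$ on $\{0<t_1<\dots<t_k,\ t_i<\theta_{i-1}\text{ for all }i\}$. Thus $Y$ given $K=k$ is distributed as $V$ conditioned on
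$$\mathcal P_k=\{V_1+\dots+V_i<\theta_{i-1}/\theta_k,\quad i=1,\dots,k\}.$$
Put $\beta_k=P(V\in\mathcal P_k)>0$.

**Sufficiency.** If $\theta_k$ is constant, then $\beta_k=1$. If $\theta_k=(k+1)\theta_0$, then $\mathcal P_k$ says that the partial sums $\sum_{j\le i}(V_j-\frac1{k+1})$, $1\le i\le k$, are negative. The partial sums for $0\le i\le k$ are almost surely distinct, and the total sum is zero. So exactly one cyclic shift of $V$ lies in $\mathcal P_k$, namely the one that starts just after the largest partial sum. For any bounded permutation-invariant $F$, it follows that $E[F(V);\mathcal P_k]=E[F(V)]/(k+1)$. Therefore $E[F(V)\mid\mathcal P_k]=E[F(V)]$.

**Necessity.** Calibration at $k$ says that $\mathcal P_k$ is independent of $\prod_iV_i$. Thus
$$P\Big(\mathcal P_k\ \Big|\ \prod_iV_i>u\Big)=\beta_k\qquad\text{for all }u<(k+1)^{-(k+1)}.\tag{C.1}$$
As $u$ increases to this bound, the conditioning sets shrink to the barycenter. So if $\beta_k<1$, the barycenter lies on the boundary of $\mathcal P_k$. For $k=1$ this gives $\theta_1\in\{\theta_0,2\theta_0\}$. We continue by induction on $k\ge2$.

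Suppose that $\theta_j=(j+1)\theta_0$ for $j<k$. Then $\mathcal P_k=\{V_1+\dots+V_i<i\theta_0/\theta_k,\ i\le k\}$, and $\beta_k<1$ because $\theta_0/\theta_k\le1/k$. The barycenter lies on the boundary only if $\theta_k=(k+1)\theta_0$.

Suppose instead that $\theta_0=\dots=\theta_{k-1}<\theta_k$. Then $\mathcal P_k=\{V_{k+1}>1-\theta_0/\theta_k\}$ and $\beta_k=(\theta_0/\theta_k)^k<1$. The boundary condition forces $\theta_0/\theta_k=k/(k+1)$, so $\beta_k\le4/9$. On the other hand, the Hessian of $\sum_i\log V_i$ at the barycenter is a negative multiple of the identity. The conditioning sets in (C.1), centered and rescaled, therefore converge to a ball, which the boundary of $\mathcal P_k$ bisects. The left side of (C.1) tends to $1/2$, a contradiction. Hence $\theta_k=\theta_0$. ∎

## Appendix D. Proof of Theorem 3.1

Put $L=\log(1/\varepsilon)$. For fixed $c>0$ and $p\ge1$, the set $\{z\in(0,c)^p:\prod_iz_i<\varepsilon\}$ has volume asymptotic to $\varepsilon L^{p-1}/(p-1)!$ as $\varepsilon\downarrow0$. This follows from the gamma law of $-\log\prod_i(z_i/c)$.

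Let $e_0,\dots,e_k$ be the vertices of the simplex, where coordinate $j+1$ of $e_j$ equals 1. We claim that for continuous $q$ and $w>0$ on the closed simplex,
$$E\Big[q(V);\ w(V)\prod_iV_i<\varepsilon\Big]=k\,\varepsilon L^{k-1}\Big(\sum_{j=0}^k\frac{q(e_j)}{w(e_j)}+o(1)\Big).\tag{D.1}$$

Fix $\eta\in(0,1/2)$. On $\{V_{j+1}>1-\eta\}$, the other $k$ coordinates have density $k!$ on a set between $(0,\eta/k)^k$ and $(0,\eta)^k$. By the volume estimate, this region contributes $k\varepsilon L^{k-1}$ times $q(e_j)/w(e_j)$, up to an error in the last factor that vanishes as $\varepsilon\downarrow0$ and then $\eta\downarrow0$. Outside these regions, two coordinates are at least $\eta/k$. The product of the other $k-1$ must then be $O(\varepsilon)$. This has probability $O(\varepsilon L^{k-2})$ if $k\ge2$, and is impossible for small $\varepsilon$ if $k=1$. This proves (D.1). In particular, $P(\prod_iV_i<\varepsilon)\sim k(k+1)\varepsilon L^{k-1}$.

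Now parametrize the events by $v_i=(s_i-s_{i-1})/T$, with $s_{k+1}=T$. By (2.2), their density on $\{K=k\}$ relative to the law of $V$ is
$$q(v)=\frac{T^k}{k!}e^{-\Lambda(T)}\prod_{i=1}^k\ell_{i-1}(s_i;s_1,\dots,s_{i-1}).$$
Let $\bar\ell_i$ be the average of $\ell_i$ over $[s_i,s_{i+1}]$, or its value if the interval is a point. Then $\prod_iY_i=w(v)\prod_iv_i$, where $w=\prod_{i=0}^k\big(T\bar\ell_i/\Lambda(T)\big)$. Both $q$ and $w$ are continuous and positive.

At $e_j$, the first $j$ events are at 0 and the others at $T$. There $\Lambda(T)=T\bar\ell_j=\tau_j$. With $C_j=\prod_{i<j}\ell_i(0;0,\dots,0)$,
$$q(e_j)=\frac{T^k}{k!}e^{-\tau_j}C_j\prod_{l=0}^{k-j-1}\lambda_{j,l},\qquad w(e_j)=\frac{T^k}{\tau_j^k}C_j\prod_{l=1}^{k-j}\lambda_{j,l}.$$
Insert these in (D.1), and divide by $p_k$ and by $\alpha=P(\prod_iV_i<\varepsilon)$. This gives (3.1). ∎

## Appendix E. Proof of Theorem 3.2

Here we let the renewal process run for all time. Its intervals are $Z_i=G^{-1}(X_i)$. Let $\gamma$ be Euler's constant and put $\xi(x)=\log x-x+1+\gamma$. Then
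$$E\xi(X_1)=0,\qquad E[X_1\xi(X_1)]=0,\qquad\sigma_\xi^2:=E\xi(X_1)^2=\pi^2/6-1.$$

By the key renewal theorem, the age $T-s_K$ converges in law to a continuous distribution on $(0,\infty)$. So the last rescaled interval $G(T-s_K)$ and its logarithm are $O_P(1)$. Also $K/T\to1/\mu_Z$. By Kolmogorov's maximal inequality, a centered i.i.d. sum with finite variance changes by $o_P(\sqrt T)$ when its upper limit $K$ is replaced by $n=\lfloor T/\mu_Z\rfloor$.

It follows that $\tau/(K+1)=1+O_P(T^{-1/2})$, and hence $(K+1)\log\frac{\tau}{K+1}=\tau-K-1+O_P(1)$. With $S=\sum_{i\le K+1}\log((K+1)Y_i)$ we obtain
$$S+\gamma K=\sum_{i\le n}\xi(X_i)+o_P(\sqrt T),\qquad\mu_ZK-T=-\sum_{i\le n}(Z_i-\mu_Z)+o_P(\sqrt T).$$

The vector $V$ is a normalized vector of $k+1$ independent exponentials. The same expansion therefore shows that $(S+\gamma k)/(\sigma_\xi\sqrt k)$ is asymptotically standard normal under the Poisson law. The distribution functions converge uniformly, and $D$ increases with $S$. Hence $U=\Phi\big((S+\gamma K)/(\sigma_\xi\sqrt K)\big)+o_P(1)$. The bivariate central limit theorem gives the stated limit.

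For the sign, note that $\xi$ has two zeros, is positive between them, and is negative elsewhere. Subtract from $G^{-1}$ the affine function that agrees with it at these zeros. This does not change $E[\xi(X_1)G^{-1}(X_1)]$. If the hazard is non-decreasing, then $G^{-1}$ is concave, and the product of the difference with $\xi$ is non-negative. The expectation is then positive unless $G^{-1}$ is affine. The non-increasing case is the same with the signs reversed. ∎

## Appendix F. Proof of Corollaries 4.1 and 4.2

**Corollary 4.1.** A simple point process with a deterministic continuous compensator is Poisson (Watanabe, 1964). So it suffices to show that $\Lambda$ is deterministic.

(a) Apply Theorem 2.2 on each window with rational length, and use the continuity of $\Lambda$.

In (b) and (c), Theorem 2.2 gives $\Lambda(T)=c$ almost surely. The density (2.2) is positive and $\Lambda(T)$ is continuous in the events. So $\Lambda(T)=c$ for all configurations, including those with ties.

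(b) Take any history up to time $t$ and append $d$ events at $t$. Then $c=\Lambda(t)+\int_t^T\ell(u;t,\dots,t)\,du$. Thus $\Lambda(t)$ does not depend on the history.

(c) Comparing one event at $s$ with no event gives
$$\int_0^{T-s}\big[\phi(\mu(s+u)+h(u))-\phi(\mu(s+u))\big]\,du=0.$$
Differentiate in $s$ and put $x=T-s$:
$$\phi(\mu(T)+h(x))-\phi(\mu(T))=\int_0^x\mu'(s+u)\big[\phi'(\mu(s+u)+h(u))-\phi'(\mu(s+u))\big]\,du.$$
On the relevant compact set, $\phi'$ is bounded below and Lipschitz. Hence $|h(x)|\le C\int_0^x|h|$, and Gronwall's inequality gives $h=0$ on $[0,T]$. ∎

**Corollary 4.2(a).** Put $H=\int_0^Th$, $\eta=\min(H,1)$ and $z_0=e^{\eta-1}/\eta$. Here $\tau_j=\int_0^T\mu+jH$, and $\lambda_{j,0}/\lambda_{j,k-j}\ge c/k$ for some $c>0$. In (3.1), keep only the term $j=k$ if $H<1$, and only $j=\lfloor k/H\rfloor$ otherwise. Then $\tau_j=\eta k+O(1)$, and Stirling's formula gives
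$$\liminf_k(p_kR_k)^{1/k}\ge1/z_0.$$
It remains to find $z>z_0$ with $Ez^K<\infty$, since then $\limsup_kp_k^{1/k}\le1/z$.

We use the cluster representation of Hawkes and Oakes (1974). For $z\geq1$, let $g(t)$ be the expectation of $z$ raised to the number of members of a cluster born within time $t$ of its founder, the founder included. Then $Ez^K=\exp\int_0^T\mu(s)(g(T-s)-1)\,ds$. Counting generations shows that $g$ is the increasing limit of
$$g_0=1,\qquad g_{n+1}(t)=z\exp\int_0^th(s)\,(g_n(t-s)-1)\,ds.$$
For $b,\kappa>0$, put $H_\kappa=\int_0^Th(s)e^{-\kappa s}ds$. By induction, $g_n(t)\le1+be^{\kappa t}$ on $[0,T]$, provided that
$$z\le(1+y)e^{-H_\kappa y}\qquad\text{for all }y\in[b,be^{\kappa T}].\tag{F.1}$$

If $H\ge1$, choose $\kappa$ with $H_\kappa\le1/2$, and put $b=e^{-\kappa T}$. Since $(1+y)e^{-y/2}>1$ on $(0,1]$, (F.1) holds for some $z>1=z_0$.

If $H<1$, put $b=1/H-1$. The function $\log(1+y)-Hy$ has its maximum $\log z_0$ at $b$. On the interval in (F.1) it is therefore at least $\log z_0-O(\kappa^2)$. Also $(H-H_\kappa)y\ge c'\kappa$ there for small $\kappa$, with $c'>0$. So for small $\kappa$, (F.1) holds for some $z>z_0$. ∎

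**Corollary 4.2(b).** Here $\tau_j=G(T)=\int_0^T\nu$, $\lambda_{j,0}=\nu(T)$, and $\lambda_{j,l}=\nu(0)$ for $l\ge1$. Hence
$$k!\,p_kR_k=G(T)^ke^{-G(T)}\,\frac{1+k\nu(T)/\nu(0)}{k+1}.$$
By (2.2), $k!\,p_k=T^kE\big[e^{-\Lambda(T)}\prod_{i\le k}\nu(TV_i)\big]$, where $\Lambda(T)$ is evaluated at the configuration with intervals $TV_i$. It lies in $[0,T\max\nu]$. For any $\delta>0$, at most $1/\delta$ of the $V_i$ exceed $\delta$. So $k^{-1}\sum_{i\le k}\log\nu(TV_i)\to\log\nu(0)$ uniformly on the simplex. Therefore $(k!\,p_k)^{1/k}\to T\nu(0)$, and the claim follows. ∎
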